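# A Short Proof of Perfect Sampling under Generalized Order Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The relaxation Tootsie Pop scheme counts linear extensions by drawing uniform points from polytopes of the form $\{x\in[0,1]^n : x_i-x_j\le s_{ij}\text{ for } i<j\}$, where $s_{ij}\ge 0$. Talvitie et al. (IJCAI 2018) gave a sampler for these polytopes and showed that it is exact and has finite expected running time. We give a simpler, self-contained proof of that theorem. It uses only that the polytope contains the sorted vectors of the unit cube and is closed under coordinatewise minimum and maximum. Coalescence then follows from a single chain of inequalities. Separately, using the Poincaré inequality for convex sets, we show that the sampler makes $O(n^7\log(n+1))$ coordinate updates in expectation. Both results assume exact real arithmetic, as does the original theorem.

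## 1 Introduction

Approximate counting usually proceeds by sampling, and so its guarantees depend on the accuracy of the sampler. Coupling from the past [Propp and Wilson, 1996] removes sampling bias altogether, without requiring a bound on the mixing time. In return, one must show that coupled copies of a Markov chain meet exactly. In a continuous state space this needs care, because the copies may approach each other forever without meeting.

This paper concerns a sampler designed for counting the linear extensions of a partial order, a #P-hard problem [Brightwell and Winkler, 1991]. Talvitie, Kangas, Niinimäki, and Koivisto [2018] used the Tootsie Pop algorithm [Huber and Schott, 2010] to reduce approximate counting to sampling under *generalized order constraints*. They identify the sampler as their main technical contribution. Their Theorem 3 states that it returns an exactly uniform point in finite expected time, and they leave open whether that time is polynomial.

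Here we simplify the proof of that theorem. The idea is to follow only trajectories along which every move is accepted. One sweep over the coordinates takes the top state to a sorted vector $a$, and therefore pushes every state below $a$. For a sorted vector $b\ge a$, a second sweep takes the bottom state to $b$ and leaves $b$ fixed. It must then send everything below $b$ to $b$. The monotonicity used here follows from closure under minimum and maximum, so the constraints themselves drop out of the proof.

We also obtain a polynomial bound on the expected running time. This takes a longer argument, which the short proof does not use.

Section 2 defines the sampler and reviews earlier arguments. Section 3 contains the short proof, and Section 4 the polynomial bound. Section 5 discusses the consequences.

## 2 The Problem and Existing Arguments

Given numbers $s_{ij}\ge 0$, the task is to draw a uniform point from

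$$\Omega=\{x\in[0,1]^n : x_i\le x_j+s_{ij}\ \text{ for all } 1\le i<j\le n\}.$$

We compare vectors coordinatewise and write $x\wedge y$ and $x\vee y$ for their coordinatewise minimum and maximum. A vector $x$ is *sorted* if $0\le x_1\le\dots\le x_n\le 1$. We use two properties of $\Omega$.

* **(S)** Every sorted vector is in $\Omega$.
* **(L)** If $x,y\in\Omega$, then $x\wedge y\in\Omega$ and $x\vee y\in\Omega$.

Property (S) holds because $s_{ij}\ge0$. For (L), take the minimum or the maximum of the inequalities $x_i\le x_j+s_{ij}$ and $y_i\le y_j+s_{ij}$. By (S), the set $\Omega$ has positive volume and contains $\mathbf 0=(0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$.

### 2.1 The Sampler

For $i\in[n]$ and $t\in[0,1]$, the *update* $\phi_{i,t}:\Omega\to\Omega$ proposes to replace the $i$th coordinate by $t$. It accepts if the resulting vector is in $\Omega$, and otherwise keeps the current state. Independent uniform choices of $i$ and $t$ define the *continuous relocation chain* [Talvitie et al., 2018].

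Let $\phi_{-1},\phi_{-2},\dots$ be independent random updates, and put

$$F_T=\phi_{-1}\circ\phi_{-2}\circ\dots\circ\phi_{-T}.$$

For $T=T_0,2T_0,4T_0,\dots$, the sampler computes $F_T(\mathbf 0)$ and $F_T(\mathbf 1)$. As soon as they agree, it outputs their common value. Here $T_0$ is any positive integer, by default $1$. We charge unit cost for exact real operations and uniform draws, so an update takes $O(n)$ time.

### 2.2 The Earlier Proof

Talvitie et al. [2018] prove that updates preserve order by computing the endpoints of the feasible intervals of two states and distinguishing the possible positions of $t$. For termination, they cut $[0,1]$ into $n$ intervals. They consider updates of the coordinates $1,\dots,n,\dots,1$, with each proposal confined to the interval of its coordinate. They leave it to the reader to check that the two chains then meet, although some of these proposals may be rejected.

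We keep their two-sweep pattern and the standard framework of Propp and Wilson [1996]. We remove the endpoint calculations, the subdivision of $[0,1]$, and any need to follow a chain through rejected moves. Their proof is the simplest earlier one known to us. Talvitie and Koivisto [2024] continue this work in a journal article, whose full text we have not compared with ours.

### 2.3 Related Techniques

Deriving monotonicity from a lattice structure is familiar from sampling in finite distributive lattices [Propp and Wilson, 1996]. Pushing all states to one side of a point by monotone random maps is the idea behind the splitting condition of Dubins and Freedman [1966], which Bhattacharya and Lee [1988] extended to several dimensions. Splitting alone does not give exact coalescence. In our case this comes from the fixed point of the second sweep. Earlier perfect samplers for continuous order constraints are due to Caracciolo et al. [2009] and Huber [2014].

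The closest results to Section 4 concern coordinate hit-and-run, which proposes only feasible values. It mixes in polynomial time on suitably rounded convex bodies from a warm start [Laddha and Vempala, 2021; Narayanan and Srivastava, 2022], and Kook and Vempala [2026] study its spectral gap through Poincaré inequalities. Our setting differs in having rejections, starting from two corners, and requiring exact coalescence under a prescribed coupling.

## 3 The Short Proof

### 3.1 Two Sweeps

We first check that updates preserve order.

**Lemma 1.** *If $x,y\in\Omega$ and $x\le y$, then $\phi_{i,t}(x)\le\phi_{i,t}(y)$.*

*Proof.* Let $x'$ and $y'$ be the proposed vectors. The claim is clear if both are accepted or both are rejected. If only $x'$ is accepted, then $t\le y_i$, since otherwise $y'=x'\vee y\in\Omega$ by (L). Hence $x'\le y$. The remaining case is symmetric, with $\wedge$ in place of $\vee$. ∎

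Now take sorted vectors $a\le b$. Define a downward sweep $D$, which visits the coordinates in the order $1,\dots,n$, and an upward sweep $U$, which visits them in reverse:

$$D=\phi_{n,a_n}\circ\dots\circ\phi_{1,a_1},\qquad U=\phi_{1,b_1}\circ\dots\circ\phi_{n,b_n}.$$

**Lemma 2.** *The map $U\circ D$ is constant on $\Omega$.*

*Proof.* The vectors $(a_1,\dots,a_i,1,\dots,1)$ and $(0,\dots,0,b_i,\dots,b_n)$ are sorted, so $D(\mathbf 1)=a$ and $U(\mathbf 0)=b$ by (S). Also $U(b)=b$, as its proposals do not change $b$. For every $x\in\Omega$, Lemma 1 gives $D(x)\le D(\mathbf 1)=a\le b$, and then

$$b=U(\mathbf 0)\le U(D(x))\le U(b)=b. \qquad ∎$$

### 3.2 Perfect Sampling

What remains is the argument of Propp and Wilson [1996], which we give in full.

**Theorem 1** (Talvitie et al. [2018, Theorem 3])**.** *For all $n\ge1$, all $s_{ij}\ge0$, and any $T_0$, the sampler has finite expected running time, and its output is uniform on $\Omega$.*

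*Proof.* A block of $2n$ consecutive updates has the form $U\circ D$ with probability at least $p=n^{-2n}/(2n)!$. Indeed, it suffices to prescribe the indices and the relative order $a_1<\dots<a_n<b_1<\dots<b_n$ of the values. Disjoint blocks are independent, and one constant block makes $F_T$ constant. Thus, by Lemma 2,

$$q_T:=\Pr(F_T\text{ is not constant})\le(1-p)^{\lfloor T/(2n)\rfloor}.$$

The round of length $2T$ makes $4T$ updates and is run only if $F_T$ is not constant. The expected number of updates is therefore at most

$$2T_0+\sum_{T\in\{T_0,\,2T_0,\,4T_0,\dots\}}4T\,q_T<\infty. \tag{1}$$

Let $Y$ be uniform on $\Omega$ and independent of the updates. A random update preserves its distribution. To see this, condition on $i$ and the other coordinates, so that $Y_i$ is uniform on the set $I$ of feasible values. The event $t\in I$ is independent of $Y_i$, and given this event, $t$ is also uniform on $I$. Hence $F_T(Y)$ is uniform for every fixed $T$.

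If the sampler stops at length $S$ with output $W$, then $F_S$ is identically $W$ by Lemma 1. Extending a constant $F_T$ further into the past does not change it, so every constant $F_T$ has this same value. Consequently $\Pr(W\ne F_T(Y))\le q_T\to0$, and $W$ is uniform. ∎

## 4 A Polynomial Bound

We next improve the bound on $q_T$ using the convexity of $\Omega$. Variances, inner products, and the norm $\|\cdot\|$ of functions refer to the uniform distribution on $\Omega$, and $|\Omega|$ denotes volume.

We need one published inequality [Payne and Weinberger, 1960; Bebendorf, 2003]. Under the uniform distribution on a convex body of diameter $\Delta$, every smooth function $g$ on $\mathbb R^n$ satisfies $\operatorname{Var} g\le(\Delta/\pi)^2\,\mathbb E|\nabla g|^2$. Since $\Omega$ has diameter $\sqrt n$, we get

$$\operatorname{Var} g\le n\,\mathbb E|\nabla g|^2. \tag{2}$$

### 4.1 Variance Decay

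Let $Kf(x)=\mathbb E f(\phi_{i,t}(x))$ be the transition operator, and let $\mathcal E(f)=\langle f,f-Kf\rangle$. By stationarity, $\mathcal E(f)$ is half the expected squared change of $f$ in one step from a uniform state. Counting each pair of states from its lower member gives

$$\mathcal E(f)=\frac1{n|\Omega|}\sum_{i=1}^n\int_0^1\!\int_{\{z\,:\,z,\,z+he_i\in\Omega\}}\big(f(z+he_i)-f(z)\big)^2\,dz\,dh, \tag{3}$$

where $e_i$ is the $i$th unit vector.

We compare (2) and (3) by the usual method of smoothing and decomposing into paths. For a nondecreasing function, it is enough to smooth in the direction $\mathbf 1$, and an upward sweep supplies the path.

**Lemma 3.** *Every bounded, measurable, nondecreasing function $f$ on $\Omega$ satisfies $\operatorname{Var} f\le 12n^6\,\mathcal E(f)$.*

*Proof.* We may assume that $f$ is smooth and nondecreasing on $\mathbb R^n$. Indeed, extend it by $x\mapsto\sup\{f(y):y\in\Omega,\ y\le x\}$, with value $\inf f$ when the set is empty. The extension is bounded and nondecreasing, and hence Lebesgue measurable. Its mollifications are nondecreasing and converge to $f$ in $L^2(\Omega)$, where both sides of the inequality are continuous.

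Fix $0<h<1$ and put

$$g(x)=\int_0^1 f\big((1-h)x+uh\mathbf 1\big)\,du,\qquad w(x)=f\big((1-h)x+h\mathbf 1\big)-f\big((1-h)x\big).$$

For $x\in\Omega$, both $f(x)$ and $g(x)$ lie between the two values of $f$ that define $w(x)$. Thus $|f-g|\le w$. The partial derivatives of $g$ are nonnegative, so

$$|\nabla g|\le\sum_i\partial_i g=\frac{1-h}{h}\,w.$$

The triangle inequality and (2) now give

$$\sqrt{\operatorname{Var} f}\le\Big(1+\sqrt n\,\frac{1-h}{h}\Big)\|w\|\le\frac{\sqrt n}{h}\,\|w\|. \tag{4}$$

For $x\in\Omega$ and $0\le i\le n$, let $z^i=(1-h)x+h(e_{i+1}+\dots+e_n)$. These points are in $\Omega$ by (S) and convexity, and $z^{i-1}=z^i+he_i$. Telescoping and the Cauchy–Schwarz inequality yield

$$w(x)^2\le n\sum_{i=1}^n\big(f(z^i+he_i)-f(z^i)\big)^2.$$

Each map $x\mapsto z^i$ has Jacobian $(1-h)^n$. Integrating over $x$ and $h$ and using (3), we obtain $\int_0^1(1-h)^n\|w\|^2\,dh\le n^2\mathcal E(f)$. Together with (4), this gives

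$$\operatorname{Var} f\cdot\int_0^1h^2(1-h)^n\,dh\le n^3\,\mathcal E(f).$$

The integral equals $2/((n+1)(n+2)(n+3))\ge1/(12n^3)$. ∎

Consider a maximal segment of $\Omega$ parallel to $e_i$, of length $\lambda\le1$. On this segment, the operator that updates coordinate $i$ is $\lambda$ times averaging plus $1-\lambda$ times the identity. It follows that $K$ is self-adjoint with spectrum in $[0,1]$, and so $\operatorname{Var}(Kf)\le\operatorname{Var} f-\mathcal E(f)$. By Lemma 1, $K$ preserves nondecreasing functions, so Lemma 3 applies repeatedly. For $\sigma(x)=x_1+\dots+x_n$, whose variance is at most $n^2/4$, we conclude that

$$\sqrt{\operatorname{Var}(K^T\sigma)}\le\frac n2\,e^{-T/(24n^6)}. \tag{5}$$

### 4.2 Exact Coalescence

Estimate (5) controls chains whose initial states have densities. We use two such chains to track those started from $\mathbf 0$ and $\mathbf 1$.

**Theorem 2.** *For $T_0=1$ and all $s_{ij}\ge0$, the sampler makes $O(n^7\log(n+1))$ updates in expectation, with an absolute implied constant.*

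*Proof.* Fix $T\ge1$ and let $\eta=1/(40T^2)$. With $Y$ uniform on $\Omega$ and independent of the updates, set $X=\eta Y$ and $Z=\eta Y+(1-\eta)\mathbf 1$. These points lie in $\Omega$ and satisfy $X\le Z$. In the maximum norm, $X$ is within $\eta$ of $\mathbf 0$ and $Z$ is within $\eta$ of $\mathbf 1$. We bound the probabilities of three bad events.

(a) *Either $\|F_T(X)-F_T(\mathbf 0)\|_\infty>\eta$ or $\|F_T(\mathbf 1)-F_T(Z)\|_\infty>\eta$.* At a state $x$, the feasible values of coordinate $i$ form the interval from $\max(\{0\}\cup\{x_j-s_{ji}:j<i\})$ to $\min(\{1\}\cup\{x_j+s_{ij}:j>i\})$. If two states are within $\eta$, then so are the corresponding endpoints. Their acceptance decisions therefore differ with probability at most $2\eta$. If the decisions agree, the states remain within $\eta$. Hence this event has probability at most $4\eta T$.

(b) *We have $\|F_T(Z)-F_T(X)\|_\infty>\eta$.* By Lemma 1, this distance is at most $\sigma(F_T(Z))-\sigma(F_T(X))$, whose expectation is $\mathbb E K^T\sigma(Z)-\mathbb E K^T\sigma(X)$. Both $X$ and $Z$ have density at most $\eta^{-n}$ relative to the uniform distribution. By the Cauchy–Schwarz inequality, each of the two terms is within $\eta^{-n/2}\sqrt{\operatorname{Var}(K^T\sigma)}$ of $\mathbb E\sigma(Y)$. By (5) and Markov's inequality, the event has probability at most $n\eta^{-1-n/2}e^{-T/(24n^6)}$.

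(c) *Among $0$, $1$, and the $T$ proposed values, some two are within $3\eta$.* A union bound gives probability at most $6\eta\binom T2+6\eta T\le6\eta T^2$.

Outside (a) and (b), the states $F_T(\mathbf 0)$ and $F_T(\mathbf 1)$ are within $3\eta$. All their coordinates are among the numbers listed in (c), so they are equal unless (c) occurs. By Lemma 1, their equality makes $F_T$ constant. Thus

$$q_T\le\frac14+n\,(40T^2)^{1+n/2}\,e^{-T/(24n^6)}.$$

For $\tau=\lceil Cn^7\log(n+1)\rceil$, with $C$ a sufficiently large absolute constant, this gives $q_\tau\le1/2$. Independence of disjoint blocks then gives $q_T\le2^{-\lfloor T/\tau\rfloor}$, and the expression in (1) is $O(\tau)$. ∎

## 5 Discussion

The proof of Theorem 1 uses only (S) and (L). It therefore applies unchanged to any Borel subset of the cube with these two properties, convex or not, when time is measured in updates. For example, the constraints may be $x_i\le\psi_{ij}(x_j)$ for $i<j$, where each $\psi_{ij}$ is nondecreasing and $\psi_{ij}(t)\ge t$.

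Theorem 2 has a consequence for counting. With the empty relaxation, relaxation Tootsie Pop returns an $(\varepsilon,\delta)$-approximation using a number of samples polynomial in $n$, $1/\varepsilon$, and $\log(1/\delta)$ [Talvitie et al., 2018, Theorem 1]. Our bound does not depend on the numbers $s_{ij}$, so this scheme runs in expected polynomial time in the real arithmetic model.

We do not expect the exponent $7$ to be tight, and it does not explain the speed observed in experiments. Much better bounds are known for discrete chains on linear extensions [Huber, 2006; Wang, 2026]. We do not know whether the relocation chain admits comparable ones.
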